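# Worst-Case Limits on Inference for the Linear Model of Coregionalization

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear model of coregionalization (LMC) builds a $p$-variate spatial process from $p$ independent ones. Alie, Stephens and Schmidt showed that its likelihood at $n$ locations is as cheap to evaluate with an unrestricted coregionalization matrix as with a triangular one. We show that, in the worst case, this does not extend to inference. With exponential correlation functions and unknown ranges in a fixed interval, it is NP-hard to approximate the maximized log-likelihood within $cnp$ for some constant $c>0$, with or without observational noise. Without noise, the same holds when the ranges are known and take any three fixed distinct values. In the noise-free model both features are sharp: a separable fit has error $O(np)$, and two known values lead to an eigenvalue problem. Under the priors of Alie et al., sparse or not, it is also NP-hard to approximate the posterior mean of the standardized cross-covariance within a constant. No polynomial-time sampler approximates their posterior on all data sets unless NP = RP. The hard data sets lie on a line segment that grows with $n$ and are not drawn from the fitted model.

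## 1 Introduction

Work on the scalability of multivariate Gaussian models mostly concerns the cost of one likelihood evaluation. For the LMC, Schmidt and Gelfand (2003) and Gelfand et al. (2004) reduce this cost by making the coregionalization matrix triangular. Bruinsma et al. (2020) and Truffinet et al. (2023) handle noisy observations by constraining the mixing matrix or the noise.

Alie, Stephens and Schmidt (2024), building on Kyzyurova (2017), observe that the noise-free density needs only $p$ factorizations of $n\times n$ matrices, whatever the coregionalization matrix. They argue against the triangular restriction, which depends on an ordering of the components. They also use inexpensive updates of the full matrix to build Markov chain Monte Carlo (MCMC) algorithms, including one that learns structural zeros. We ask whether these savings can be turned into a guarantee on the total cost of inference.

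With known correlation matrices and no noise, the likelihood equations are the SeDJoCo equations of source separation (Yeredor et al., 2012). They can have several solutions (Yeredor et al., 2016). A closed form exists for two sources, and Scheibler (2021) lists the general case as open. A related problem is the maximization of a sum of heterogeneous quadratic forms over orthonormal bases (Bolla et al., 1998). Gilman et al. (2022) give a semidefinite relaxation for it, with sufficient conditions for exactness.

Hardness is known for general quadratic objectives under orthogonality constraints (Nemirovski, 2007; Briët et al., 2017; Lai et al., 2025) and for maximizing a determinant over a list of vectors (Di Summa et al., 2015). Those reductions choose an arbitrary objective or list. In the LMC, the latent processes differ only through a scalar range, which is usually estimated as well. We know of no published hardness result for fitting this model.

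We prove that, unless P = NP, every polynomial-time fitting method loses a constant amount of log-likelihood *per scalar observation* on some data sets. Section 2 treats maximum likelihood and shows that, without noise, the order of this loss is sharp. Section 3 treats the posterior distributions of Alie et al. All the lower bounds use a domain that grows with $n$. Proofs are in the appendices.

## 2 Fitting the Linear Model of Coregionalization

Let $Y$ be a $p\times n$ matrix of observations at distinct locations $s_1,\dots,s_n\in\mathbb R^2$. The parameter $\theta=(A,\varphi,D)$ consists of an invertible $p\times p$ matrix $A$ with columns $a_j$, ranges $\varphi_j>0$, and noise variances $D=\operatorname{diag}(\tau_1,\dots,\tau_p)\succeq0$. Let $R(\varphi_j)$ have entries $e^{-\varphi_j|s_i-s_k|}$. Up to an additive constant, the log-likelihood is

$$
\ell(\theta)=-\tfrac12\log\det\Sigma-\tfrac12\operatorname{vec}(Y)^\top\Sigma^{-1}\operatorname{vec}(Y),\qquad
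\Sigma=\sum_{j=1}^pR(\varphi_j)\otimes a_ja_j^\top+I_n\otimes D .
$$

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Inputs to algorithms are rational, and approximation errors are additive. On the designs we use, $\ell$ can be evaluated accurately in polynomial time. Hardness of approximating $\sup\ell$ therefore also rules out finding a nearly optimal $\theta$.

### 2.1 Tractable Specifications

Suppose $D=0$. Let $b_j^\top$ be the rows of $B=A^{-1}$ and put $S_j=YR(\varphi_j)^{-1}Y^\top$. Proposition 1 of Alie et al. gives

$$
\ell=n\log|\det B|-\tfrac12\sum_{j=1}^pb_j^\top S_jb_j-\tfrac12\sum_{j=1}^p\log\det R(\varphi_j). \tag{1}
$$

Only the determinant couples the rows of $B$. For triangular $A$ it factorizes, and (1) splits into $p$ regressions with one range each. For unrestricted $A$, two elementary facts serve as benchmarks.

**Proposition 1 (Tractable Cases).** *Suppose $D=0$ and $Y$ has rank $p$.*

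*(a) If the ranges are known and take at most two values, one generalized eigendecomposition gives a maximizer of $\ell$.*

*(b) Let $\ell_{\rm sep}$ be the maximized log-likelihood when all ranges equal $\alpha$, attained at $AA^\top=YR(\alpha)^{-1}Y^\top/n$. For every $\varphi\in[\alpha,\beta]^p$,*

$$
\Big|\sup_A\ell(A,\varphi,0)-\ell_{\rm sep}\Big|\le\tfrac32\,np\log(\beta/\alpha).
$$

Part (a) is a direct extension of the two-source solution reviewed by Scheibler (2021).

### 2.2 Three Known Ranges

When every $S_j$ is close to $nI$, the matrices $B$ with high likelihood are close to orthogonal. What remains is to decide which subspace receives which range.

**Definition 1 (Decomposition Problem).** A *decomposition* of type $r=(r_1,\dots,r_t)$ is a family of orthogonal projections $P_1,\dots,P_t$ on $\mathbb R^p$ with $\sum_aP_a=I$ and $\operatorname{rank}P_a=r_a$. Given symmetric matrices $H_1,\dots,H_t$, its value is $\sum_a\operatorname{tr}(P_aH_a)$. Let $\operatorname{val}_r(H)$ be the largest value for type $r$, and let $\operatorname{val}(H)=\max_r\operatorname{val}_r(H)$.

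An instance of $\mathrm{Gap}(t,c)$ consists of matrices $0\preceq H_a\preceq I$, a type $r$ and a threshold $\nu$. The task is to distinguish *positive* instances, where $\operatorname{val}_r(H)\ge\nu$, from *negative* ones, where $\operatorname{val}(H)\le\nu-cp$.

**Proposition 2 (Three Quadratic Forms).** *$\mathrm{Gap}(3,c_1)$ is NP-hard for some absolute constant $c_1>0$.*

The difficulty is that a bounded number of forms must hold the projections near a combinatorial solution, and must do so despite errors proportional to $p$. We use an expanding group action to achieve this with eleven forms. A second-order perturbation then reduces eleven to three.

**Proposition 3 (Known Ranges).** *Fix distinct positive rationals $\psi_1,\psi_2,\psi_3$. There is $c>0$ such that, given collinear locations, data $Y$ and ranges $\varphi\in\{\psi_1,\psi_2,\psi_3\}^p$, it is NP-hard to approximate $\sup_A\ell(A,\varphi,0)$ within $cnp$.*

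*The reduction also constructs positive definite matrices $\Gamma_1,\Gamma_2,\Gamma_3$. It remains correct with probability at least $1-e^{-p}$ if its data are replaced by a draw from the centered Gaussian field with cross-covariance $\sum_{b=1}^3\Gamma_be^{-\psi_bd}$ at distance $d$.*

This field is the classical nested coregionalization model (Goulard and Voltz, 1992), with $3p$ latent processes. Hardness thus occurs for typical data from a standard geostatistical model, when they are fitted with $p$ latent processes.

### 2.3 Unknown Ranges and Observational Noise

Freeing the ranges and the noise variances enlarges the parameter space, which could make the optimization easier. The next result shows that it remains hard.

**Proposition 4 (Unknown Ranges).** *Fix rationals $0<\alpha<\beta$. There is $c>0$ such that, given collinear locations and data $Y$, it is NP-hard to approximate*

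$$
\sup\{\ell(A,\varphi,D):\ A\text{ invertible},\ \varphi\in[\alpha,\beta]^p,\ D\succeq0\text{ diagonal}\}
$$

*within $cnp$. The same holds with $D$ fixed at zero.*

The instances have $n$ of order $p^2$, so they lie in the regime $p\ll n$ considered by Alie et al. For $D=0$ and P $\ne$ NP, Propositions 1(b) and 4 show that the best worst-case error attainable in polynomial time has order $np$.

## 3 Standard and Sparse Bayesian Inference

We use the priors from the simulation study of Alie et al. The entries of $A$ are standard normal, the ranges are uniform on $[3,30]$, and the $\tau_j$ are inverse gamma with shape and scale 1, all independently. Their sparse model replaces $A$ by $A\circ M$, where the binary mask has prior

$$
\Pr(M)\propto(1/p)^{\sum m_{ij}}(1-1/p)^{p^2-\sum m_{ij}}
$$

on the masks for which $A\circ M$ is almost surely invertible. In that model, $A$ below means the masked matrix.

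The posterior has many modes because columns can be permuted or change sign. To show that the obstacle goes beyond these symmetries, we use a summary that they leave unchanged. Put

$$
C(d)=\sum_{j=1}^pe^{-\varphi_jd}a_ja_j^\top,\qquad \Omega=C(0)+D,\qquad K_\theta(d)=\Omega^{-1/2}C(d)\,\Omega^{-1/2}.
$$

For $d>0$, the *standardized cross-covariance* $K_\theta(d)$ is the cross-covariance of the observations after their marginal covariance has been transformed to the identity.

**Proposition 5 (Posterior Computation).** *There is $c>0$ such that the following hold for both the standard and the sparse model, with collinear locations and data as input.*

*(a) It is NP-hard to approximate the log marginal likelihood within $cnp$.*

*(b) Given also $d>0$, it is NP-hard to approximate $E[K_\theta(d)\mid Y]$ within $c$ in operator norm.*

*(c) Unless NP = RP, no randomized polynomial-time algorithm returns, on every input, a parameter value $\theta'$ that can be coupled with a posterior draw $\theta$ so that*

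$$
\Pr\Big\{\sup_{d>0}\|K_{\theta'}(d)-K_\theta(d)\|\le c\Big\}\ge\tfrac12 .
$$

Part (c) applies to every MCMC scheme whose initialization and steps take polynomial time. Unless NP = RP, no such combination of slice sampling, interweaving and reversible jumps reaches this accuracy in polynomially many iterations on all data sets. Part (b) also covers deterministic approximations.

## 4 Discussion

The triangular and unrestricted specifications have comparable costs per likelihood evaluation, but very different worst-case costs of fitting. With known ranges and no noise, the first reduces to regressions. The second is hard to approximate once three distinct ranges occur.

In our construction, the obstacle comes from having exactly $p$ latent processes, which is what makes the $P_a$ in Definition 1 projections. If they need only be positive semidefinite with sum $I$, the decomposition problem becomes a semidefinite program.

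These results do not contradict the performance reported by Alie et al. for small $p$. Our constants are very small, and we have not tried to optimize them. The lower bounds do not cover locations confined to the unit square or data generated by the fitted model. The complexity of inference in those settings is a natural next question.

## A Proof of Proposition 1

(a) Order the rows so that $S_j=S$ for $j\le r$ and $S_j=S'$ otherwise. Choose $G$ with $GS'G^\top=nI$ and $GSG^\top=n\Lambda$, where $\Lambda$ is diagonal with entries $0<\lambda_1\le\dots\le\lambda_p$. Write $B=UG$, and split $U$ into its first $r$ rows $U_1$ and the remaining rows $U_2$. Up to a constant,

$$
2\ell/n=\log\det(UU^\top)-\operatorname{tr}(U_1\Lambda U_1^\top)-\operatorname{tr}(U_2U_2^\top).
$$

Fischer's inequality and the Cauchy–Binet formula give

$$
\det(UU^\top)\le\det(U_1U_1^\top)\det(U_2U_2^\top)\le\frac{\det(U_1\Lambda U_1^\top)\det(U_2U_2^\top)}{\lambda_1\cdots\lambda_r}.
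$$

Since $\log x\le x-1$, the objective is at most $-p-\log(\lambda_1\cdots\lambda_r)$. Equality holds at $U=\operatorname{diag}(\lambda_1^{-1/2},\dots,\lambda_r^{-1/2},1,\dots,1)$.

(b) The planar spectral density of $e^{-\phi|s|}$ is an absolute constant times $\phi(\phi^2+|\omega|^2)^{-3/2}$. Hence

$$
(\alpha/\phi)^2R(\alpha)\preceq R(\phi)\preceq(\phi/\alpha)R(\alpha)\qquad(\phi\ge\alpha).
$$

Let $\Sigma'$ be the separable covariance with range $\alpha$ and columns $(\varphi_j/\alpha)^{1/2}a_j$. Then $\kappa\Sigma'\preceq\Sigma\preceq\Sigma'$ with $\kappa=(\alpha/\beta)^3$. Viewing $\ell$ as a function of the covariance, we obtain

$$
\ell(\kappa\Sigma')+\tfrac{np}2\log\kappa\le\ell(\Sigma)\le\ell(\Sigma')-\tfrac{np}2\log\kappa .
$$

As $A$ varies, both $\Sigma'$ and $\kappa\Sigma'$ run through all separable covariances with range $\alpha$. Taking suprema proves the claim. ∎

## B Proof of Proposition 2

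Notation introduced in this appendix is local to it, and $\langle X,X'\rangle=\operatorname{tr}(X^\top X')$. We use two published results.

- **Independent sets** (Papadimitriou and Yannakakis, 1991; Arora et al., 1998). There are constants $\Delta$ and $c_0>0$ for which the following is NP-hard. Given an integer $k$ and a graph $\mathcal G$ with $m$ vertices and maximum degree at most $\Delta$, distinguish $\operatorname{ind}(\mathcal G)\ge k$ from $\operatorname{ind}(\mathcal G)\le k-c_0m$, where $\operatorname{ind}$ is the independence number.
- **Property (T) of $SL_3(\mathbb Z)$** (Kazhdan; see Bekka et al., 2008). Let $g_1,\dots,g_6$ be the elementary generators. There is $\kappa_0$ such that, in every finite-dimensional orthogonal representation, each vector $v$ is within $\kappa_0\max_i|v-g_iv|$ of the subspace of invariant vectors.

We may assume that $m$, and hence every dimension constructed below, exceeds any given constant.

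It suffices to construct real symmetric matrices $H_a$ of bounded operator norm. A common shift and rescaling places them between $I/4$ and $3I/4$. Rounding within $\delta$ in operator norm then changes each value by at most $\delta p$. In particular, matrix square roots are needed only to constant accuracy.

We will also use the fact that a square matrix of operator norm at most 1 is a convex combination of orthogonal matrices. This follows from the singular value decomposition.

**Lemma 1.** *Given $m$, one can construct in polynomial time an integer $d\ge2m$ and signed permutation matrices $O_1,\dots,O_7$ of order $md$ with the following properties. They commute with every matrix $\operatorname{diag}(x)\otimes I_d$. For every $0\preceq X\preceq I$, there is $x\in[0,1]^m$ with*

$$
\|X-\operatorname{diag}(x)\otimes I_d\|_F=O\Big(\sqrt m+\max_i\|X-O_iXO_i^\top\|_F\Big).
$$

*Proof.* Take a prime $q=O(\sqrt m)$ with $d=q^2+q+1\ge2m$. The group $SL_3(\mathbb Z)$ maps onto $SL_3(\mathbb F_q)$, so it acts doubly transitively on the $d$ points of the projective plane over $\mathbb F_q$. For $i\le6$, let $O_i$ be $I_m$ tensored with the permutation matrix of $g_i$.

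Let $\bar X$ be the average of the conjugates of $X$ under the resulting finite group. Then $0\preceq\bar X\preceq I$, and property (T) gives

$$
\|X-\bar X\|_F\le\kappa_0\max_{i\le6}\|X-O_iXO_i^\top\|_F .
$$

By double transitivity, $\bar X=X_0\otimes(I-J)+X_1\otimes J$, where $J=\mathbf 1\mathbf 1^\top/d$ and $0\preceq X_0,X_1\preceq I$. The matrix $X'=X_0\otimes I_d$ therefore satisfies $\|\bar X-X'\|_F=\|X_1-X_0\|_F\le\sqrt m$. Let $x$ be the diagonal of $X_0$.

Choose a power of two $d'\in(d/2,d]$. Take $m$ distinct rows of the Sylvester–Hadamard matrix of order $d'$ and pad them with ones to length $d$. Let $O_7$ be diagonal, with these vectors as its successive blocks. Any two of the vectors differ in $d'/2$ positions, so

$$
\|X'-O_7X'O_7\|_F^2=2d'\sum_{u\ne v}(X_0)_{uv}^2\ge\|X'-\operatorname{diag}(x)\otimes I_d\|_F^2 .
$$

By the triangle inequality,

$$
\|X-\operatorname{diag}(x)\otimes I_d\|_F\le3\|X-X'\|_F+\|X-O_7XO_7\|_F,
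$$

which proves the lemma. ∎

The first step of this proof is the standard passage from an expanding group to a quantum expander (Harrow, 2008). The next lemma encodes independent sets by orthogonality of subspaces, as Bei et al. (2021) do with an unbounded number of bilinear forms.

**Lemma 2.** *$\mathrm{Gap}(11,c)$ is NP-hard for some $c>0$.*

*Proof.* Given $(\mathcal G,k)$, apply Lemma 1 and put $N=md$ and $O_0=I$. Let $\mathcal A$ be the adjacency matrix of $\mathcal G$. Define $N\times N$ blocks $G_{ab}=G_{ba}^\top$, for $1\le a,b\le10$, by

$$
G_{12}=\Delta^{-1}\mathcal A\otimes I_d,\qquad G_{1,i+3}=I,\qquad G_{2,i+3}=O_i\quad(0\le i\le7),
$$

with all other blocks zero. Call the sixteen pairs $(a,b)$ with $a\le2<b$ *links*.

The block matrix $G=(G_{ab})$ has norm at most 9. Let $J_1,\dots,J_{10}$ be the block columns of $(I+G/20)^{1/2}$. Then $J_a^\top J_a=I$, and $J_a^\top J_b=G_{ab}/20$ for $a\ne b$. Thus $\Pi_a=J_aJ_a^\top$ is a projection on $\mathbb R^{10N}$.

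For a constant $w$ chosen below, set

$$
w_1=8w+1,\qquad w_2=8w,\qquad w_3=\dots=w_{10}=2w,\qquad K=800(16w+\Delta^2).
$$

Define $H_a=w_a\Pi_a-K(I-\Pi_a)$ for $a\le10$, and $H_{11}=0$. The threshold is $16wN+dk$. The type is $r_1=r_2=dk$, $r_3=\dots=r_{10}=N-dk$ and $r_{11}=2N+6dk$.

*Lower bound.* Suppose $x$ is the indicator of an independent set of size $k$, and put $X=\operatorname{diag}(x)\otimes I_d$. Take $P_a=J_aXJ_a^\top$ for $a\le2$, and $P_a=J_a(I-X)J_a^\top$ for $3\le a\le10$. These projections are mutually orthogonal, because $XG_{12}X=0$ and $XO_i(I-X)=0$. Together with their complement $P_{11}$, they form a decomposition of type $r$ and value $16wN+dk$.

*Upper bound.* Take a decomposition of any type. For $a,b\le10$, put

$$
X_a=J_a^\top P_aJ_a,\qquad\lambda_a=\|(I-\Pi_a)P_a\|_F^2,\qquad e_{ab}=\operatorname{tr}(X_aG_{ab}X_bG_{ab}^\top).
$$

Then $0\preceq X_a\preceq I$, and the value of the decomposition is

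$$
v=\operatorname{tr}X_1+w\sum_{\rm links}(\operatorname{tr}X_a+\operatorname{tr}X_b)-K\sum_a\lambda_a .
$$

For $a\ne b$ we have $P_aP_b=0$, and so

$$
P_a\Pi_a\Pi_bP_b=-P_a(I-\Pi_a)P_b-P_a\Pi_a(I-\Pi_b)P_b .
$$

Consequently $e_{ab}=400\|P_a\Pi_a\Pi_bP_b\|_F^2\le800(\lambda_a+\lambda_b)$. Each index lies in at most eight links, which gives

$$
K\sum_a\lambda_a\ge\Delta^2e_{12}+2w\sum_{\rm links}e_{ab}.
$$

For $0\preceq X,X'\preceq I$, expanding the square and using $X^2\preceq X$ and $X'^2\preceq X'$ shows that

$$
\operatorname{tr}X+\operatorname{tr}X'\le N+2\operatorname{tr}(XX')-\|X+X'-I\|_F^2 .
$$

On each link $G_{ab}$ is orthogonal, and we apply this inequality to $X_a$ and $G_{ab}X_bG_{ab}^\top$. We obtain

$$
v\le16wN+\operatorname{tr}X_1-\Delta^2e_{12}-w\Psi,\qquad
\Psi=\sum_{\rm links}\|X_a+G_{ab}X_bG_{ab}^\top-I\|_F^2. \tag{2}
$$

Comparing the links $(1,i+3)$ and $(2,i+3)$ gives $\|X_2-O_iX_1O_i^\top\|_F\le2\sqrt\Psi$ for $0\le i\le7$. Using $i=0$ as well, we get $\|X_1-O_iX_1O_i^\top\|_F\le4\sqrt\Psi$. By Lemma 1, both $X_1$ and $X_2$ are within $O(\sqrt m+\sqrt\Psi)$ in Frobenius norm of one matrix $\operatorname{diag}(x)\otimes I_d$, with $x\in[0,1]^m$. The Cauchy–Schwarz inequality gives

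$$
\operatorname{tr}X_1-\Delta^2e_{12}\le d\Big(\sum_ix_i-2\sum_{\{i,j\}\in E(\mathcal G)}x_ix_j\Big)+C\sqrt N(\sqrt m+\sqrt\Psi),
$$

where $C$ does not depend on $w$.

The expression in large parentheses is affine in each coordinate, so it is maximized at the indicator of a vertex set. Deleting one endpoint of each edge inside that set shows that the maximum is at most $\operatorname{ind}(\mathcal G)$. Substituting in (2) and maximizing over $\Psi$ yields

$$
v\le16wN+d\operatorname{ind}(\mathcal G)+\frac{CN}{\sqrt d}+\frac{C^2N}{4w}.
$$

For a large constant $w$ and large $m$, the last two terms total at most $c_0N/2$. If $\operatorname{ind}(\mathcal G)\le k-c_0m$, every decomposition therefore falls short of the threshold by at least $c_0N/2$. ∎

The last step is in the spirit of the perturbation gadgets of Kempe et al. (2006).

**Lemma 3.** *For fixed $t$ and $c>0$, $\mathrm{Gap}(t,c)$ reduces in polynomial time to $\mathrm{Gap}(3,c')$ for some $c'>0$.*

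*Proof.* Let $(H,r,\nu)$ be an instance in dimension $q$. Implied constants depend only on $t$.

On $\mathbb R^q\oplus\mathbb R^q$, let $E_0$ project onto the first summand. Let $E_1,\dots,E_t$ be coordinate projections of ranks $r_1,\dots,r_t$ that decompose the second. Put $G_0=0$ and $G_a=H_a\oplus0$. For a symmetric orthogonal matrix $T$ of order $2q$, define

$$
g(T)=\sum_{a=0}^t\operatorname{tr}(TE_aTG_a).
$$

This depends only on the block $T_{12}$, and it is convex in that block because $H_a\succeq0$. When $T_{12}$ is orthogonal, it is the value of a decomposition of type $r$. Since $\|T_{12}\|\le1$, we have $g(T)\le\operatorname{val}_r(H)$. Equality holds for some $T=\begin{pmatrix}0&O\\O^\top&0\end{pmatrix}$ with $O$ orthogonal.

The Cauchy matrix $\big(1/(a+b+2)\big)_{a,b=0}^t$ is invertible. Solve $\sum_b\Gamma_b/(a+b+2)=G_a$ for symmetric $\Gamma_0,\dots,\Gamma_t$, and take a constant $\kappa\ge1+\max_b\|\Gamma_b\|$. Set

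$$
F_b=(\kappa I+\Gamma_b)^{1/2},\quad F=(F_0,\dots,F_t),\quad M=\sum_{a=0}^t(a+1)E_a,\quad\Lambda=\bigoplus_{b=0}^t(b+1)I_{2q}.
$$

For a small constant $\varepsilon>0$ and dimension $p=2q(t+2)$, the new forms are

$$
H'_\pm=\begin{pmatrix}0&\pm\varepsilon F\\\pm\varepsilon F^\top&-\Lambda\end{pmatrix},\qquad H'_3=\begin{pmatrix}-M&0\\0&0\end{pmatrix}.
$$

The new type is $r'=(q,q,p-2q)$.

Given $T$, let $W_T$ solve

$$
TMT\,W_T+W_T\Lambda=\varepsilon F. \tag{3}
$$

Its $b$th block is $\varepsilon T(M+(b+1)I)^{-1}TF_b$. Hence $\|W_T\|=O(\varepsilon)$, and

$$
\langle W_T,TMTW_T\rangle+\langle W_T,W_T\Lambda\rangle=\varepsilon\langle W_T,F\rangle=\varepsilon^2\{g(T)+g_0\}, \tag{4}
$$

where $g_0=\kappa\sum_{a,b}\operatorname{rank}(E_a)/(a+b+2)$.

For any decomposition $(P_+,P_-,P_3)$, write

$$
Z=P_+-P_-=\begin{pmatrix}T_0&W\\W^\top&U\end{pmatrix},\qquad Q=Z^2=I-P_3 .
$$

Its value is

$$
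v=2\varepsilon\langle W,F\rangle-\operatorname{tr}(Q_{22}\Lambda)-\operatorname{tr}\{(I-Q_{11})M\}. \tag{5}
$$

*Upper bound.* We claim that $v\le\varepsilon^2\{\operatorname{val}_r(H)+g_0\}+O(\varepsilon^3p)$, and may assume $v\ge0$. Since $M,\Lambda\succeq I$ and $Q_{22}=W^\top W+U^2$, equation (5) gives

$$
\|W\|_F^2+\|U\|_F^2+\operatorname{tr}(I-Q_{11})\le2\varepsilon\|W\|_F\|F\|_F .
$$

Each term on the left is therefore $O(\varepsilon^2p)$.

Obtain $T$ from $T_0$ by replacing each eigenvalue by its sign, with zero sent to 1. As $\|T_0\|\le1$ and $Q_{11}=T_0^2+WW^\top$,

$$
\|T-T_0\|_F^2\le\operatorname{tr}(I-T_0^2)=O(\varepsilon^2p).
$$

Thus $Q_{12}=TW+\mathcal E$, where $\mathcal E=(T_0-T)W+WU$ has trace norm $O(\varepsilon^2p)$. In particular, $\langle\mathcal E,MTW_T\rangle=O(\varepsilon^3p)$.

Because $Q$ is a projection, $I-Q_{11}\succeq Q_{11}-Q_{11}^2=Q_{12}Q_{12}^\top$. Bounding convex quadratics below by their tangents at $TW_T$ and $W_T$, we get

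$$
\begin{aligned}
\operatorname{tr}\{(I-Q_{11})M\}&\ge\langle Q_{12},MQ_{12}\rangle\ge2\langle W,TMTW_T\rangle-\langle W_T,TMTW_T\rangle-O(\varepsilon^3p),\\
\operatorname{tr}(Q_{22}\Lambda)&\ge\langle W,W\Lambda\rangle\ge2\langle W,W_T\Lambda\rangle-\langle W_T,W_T\Lambda\rangle .
\end{aligned}
$$

On substitution in (5), the terms containing $W$ cancel by (3). The claim follows from (4).

*Lower bound.* Take the maximizer $T$ of $g$ described above, which has trace zero, and put $C=TW_T$. Let $V$ be the first block column of the orthogonal matrix $\exp\begin{pmatrix}0&-C\\C^\top&0\end{pmatrix}$. Then $Z=VTV^\top$ defines a decomposition of type $r'$. Expanding the exponential gives, up to $O(\varepsilon^3)$ in operator norm,

$$
W=W_T,\qquad Q_{22}=W_T^\top W_T,\qquad I-Q_{11}=TW_TW_T^\top T .
$$

By (4) and (5), its value is $\varepsilon^2\{\operatorname{val}_r(H)+g_0\}+O(\varepsilon^3p)$.

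Both $\operatorname{val}(H')$ and $\operatorname{val}_{r'}(H')$ therefore have this form. For small enough $\varepsilon$, the gap $cq$ becomes a gap of at least $\varepsilon^2cq/2$. ∎

Lemmas 2 and 3 prove Proposition 2.

## C Paired Designs

The remaining proofs share one design. Fix positive rational distances $d_1,\dots,d_s$ and a lower bound $\alpha>0$ on the ranges. For each $k$, place $N$ pairs of points at distance $d_k$ on a line, so that $n=2sN$. The left endpoints of successive pairs are a constant integer distance $g$ apart.

For a pair with observations $y,y'$, put $z_\pm=(y\pm y')/\sqrt2$. Let $Z_k^\pm$ be the average of $z_\pm z_\pm^\top$ over the pairs at distance $d_k$.

If $p$ divides $N$, rational data can match any bounded positive definite targets for the $Z_k^\pm$ to any fixed accuracy in operator norm. To see this, multiply each target by $p/2$ and take a rational approximation of its square root, with columns $x_i^\pm$. Use each pair of observations $(x_i^++x_i^-,\ x_i^+-x_i^-)$ exactly $N/p$ times.

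Deleting the correlations between different pairs gives matrices $R^\circ$ and $\Sigma^\circ$. Under $\Sigma^\circ$, the vectors $z_\pm$ are independent with covariances $\Omega\pm C(d_k)$. The corresponding log-likelihood is

$$
\ell^\circ=-\frac N2\sum_{k,\pm}\log\det\{\Omega\pm C(d_k)\}-\frac12Q^\circ,\qquad
Q^\circ=N\sum_{k,\pm}\operatorname{tr}\big[\{\Omega\pm C(d_k)\}^{-1}Z_k^\pm\big]. \tag{6}
$$

We have $R^\circ\succeq(1-e^{-\alpha\min d_k})I$, while each row sum of $R-R^\circ$ is at most $4\sum_{i\ge1}e^{-\alpha(ig-\max d_k)}$. Given $0<\zeta<1/2$, a large constant $g$ therefore ensures $(1-\zeta)\Sigma^\circ\preceq\Sigma\preceq(1+\zeta)\Sigma^\circ$ for all $\theta$. It follows that

$$
|\ell-\ell^\circ|\le\zeta(np+Q^\circ). \tag{7}
$$

Finally, let $U$ be an invertible $p\times p$ matrix with orthogonal polar factor $O$, and put $e=\|U-O\|_F$. Applying $\log x\le x-1$ to the singular values gives the first of the bounds

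$$
\log|\det U|-\tfrac12\|U\|_F^2\le-\tfrac p2-\tfrac12e^2,\qquad\|U\|_F^2\le2p+2e^2. \tag{8}
$$

## D Proof of Proposition 3

Let $(H,r,\nu)$ be an instance of $\mathrm{Gap}(3,c_1)$. Assign range $\psi_a$ to $r_a$ of the latent processes, and write $a(j)$ for the label of process $j$. Choose an integer $h$ with $x_a=\exp(-\psi_ah)<1/2$ for all $a$. Use the paired design with $d_1=h$ and $d_2=2h$, and define

$$
\mu_{ab}=\frac14\sum_{k=1}^2\sum_\pm\frac{1\pm x_b^k}{1\pm x_a^k}
=\frac{(2+x_a^2)-(x_a+x_a^3)x_b-x_a^2x_b^2}{2(1-x_a^4)} .
$$

The matrix $(\mu_{ab})$ is invertible. Up to row scaling, it is the product of the matrix with rows $(2+x_a^2,\,-x_a-x_a^3,\,-x_a^2)$ and an invertible Vandermonde matrix. If the first factor were singular, a nonzero combination of $1$, $x^2$ and $x+x^3$ would vanish at $x_1,x_2,x_3$. Vieta's formula would then give $x_1x_2+x_1x_3+x_2x_3=1$, whereas this sum is below $3/4$.

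Put $\sigma_a=\sum_b\mu_{ab}>0$. For a small constant $\varepsilon$, solve

$$
\sum_b\mu_{ab}\Gamma_b=\sigma_a(I-\varepsilon H_a),\qquad a=1,2,3 .
$$

Then $\Gamma_b=I+O(\varepsilon)$ is positive definite. Take $\zeta=\varepsilon^2$, and choose data with

$$
\Big\|Z_k^\pm-\sum_b(1\pm x_b^k)\Gamma_b\Big\|\le2\varepsilon^2 . \tag{9}
$$

Let $U$ have rows $u_j^\top=\sigma_{a(j)}^{1/2}b_j^\top$. Since $\Omega\pm C(d_k)=A\operatorname{diag}(1\pm x_{a(j)}^k)A^\top$, equations (6), (7) and (9) give

$$
\frac\ell n=\ell_0+\log|\det U|-\tfrac12\|U\|_F^2+\frac\varepsilon2\sum_ju_j^\top H_{a(j)}u_j+O\{\varepsilon^2(p+\|U\|_F^2)\}.
$$

Here $\ell_0=-\frac12\sum_j\log\sigma_{a(j)}-\frac14\sum_{j,k}\log(1-x_{a(j)}^{2k})$, and the implied constant depends only on the $x_a$.

With $e$ as in (8), the sum of quadratic forms is at most $\operatorname{val}_r(H)+2\sqrt p\,e+e^2$. For small $\varepsilon$, the term $-e^2/2$ in (8) absorbs all other terms involving $e$, at a cost of $O(\varepsilon^2p)$. Conversely, some orthogonal $U$ makes the sum equal to $\operatorname{val}_r(H)$. Hence

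$$
\sup_A\frac\ell n=\ell_0-\frac p2+\frac\varepsilon2\operatorname{val}_r(H)+O(\varepsilon^2p).
$$

For small enough $\varepsilon$, positive and negative instances are separated by a gap of at least $\varepsilon c_1np/4$ in $\sup_A\ell$, at a computable threshold.

The argument used the data only through (9). Under the nested model, $E[Z_k^\pm]=\sum_b(1\pm x_b^k)\Gamma_b$. For a fixed unit vector $v$, the $N$ variables $v^\top z_\pm$ form a Gaussian vector whose covariance has bounded operator norm. Diagonalizing that covariance and applying Bernstein's inequality to the resulting chi-square variables gives

$$
\Pr\{|v^\top(Z_k^\pm-E[Z_k^\pm])v|>\varepsilon^2\}\le2\exp(-c'\varepsilon^4N).
$$

A union bound over the four matrices and a $1/4$-net of the sphere, of size at most $9^p$, shows that (9) fails with probability at most $8\cdot9^p\exp(-c'\varepsilon^4N)$. This is below $\exp(-p)$ when $N$ is a large constant multiple of $p$. ∎

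## E Proof of Proposition 4

Changing the unit of distance, assume $\alpha=1$. Let $(H,r,\nu)$ be an instance of $\mathrm{Gap}(3,c_1)$ and put $\delta=c_1/20$. We design the data so that choosing a range amounts to choosing one of the three forms.

*The design.* For $a=1,2,3$, let $f_a(u)=\max(0,1-2|u-a|)$. These functions are nonnegative and sum to at most 1. There are fixed rationals $\lambda_1,\dots,\lambda_s\in[1,3/2]$ and $c_{ak}$ such that

$$
q_a(u)=\sum_{k=1}^sc_{ak}\exp(-\lambda_ku)\quad\text{satisfies}\quad\sup_{u\ge0}|q_a(u)-f_a(u)|\le\delta .
$$

Indeed, a finite signed measure on $[0,\infty)$ that annihilates all such exponentials has a Laplace transform vanishing on $[1,3/2]$, so it is zero. By the Hahn–Banach and Riesz theorems, the exponentials span a dense subspace of $C_0[0,\infty)$.

Let $L$ be a large constant integer with $1+3/L<\beta$. Put

$$
\rho=\exp(-L),\qquad\eta=\rho^{7/4},\qquad d_k=\lambda_kL,\qquad G_k=2s\eta\,\rho^{-\lambda_k}\sum_ac_{ak}H_a .
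$$

Since $\eta\rho^{-\lambda_k}\le\rho^{1/4}$, we have $\|G_k\|\le1/2$ for large $L$. Use the paired design with $N=p^2$ and $\zeta=\rho^2$, and choose data with $\|Z_k^\pm-(I\pm G_k)\|\le\rho^2$.

*A linear statistic.* Let $U=\Omega^{-1/2}$, $\tilde a_j=Ua_j$ and $K_k=K_\theta(d_k)$. Define

$$
h(\theta)=\frac1{2s\eta}\sum_k\operatorname{tr}(K_kG_k)=\sum_{j=1}^p\sum_{a=1}^3q_a\big((\varphi_j-1)L\big)\,\tilde a_j^\top H_a\tilde a_j. \tag{10}
$$

We have $\|UA\|\le1$, because $AA^\top\preceq\Omega$. Therefore $h(\theta)\le\sum_j\max_a\tilde a_j^\top H_a\tilde a_j+3\delta p$. The sum is convex in $UA$. At an orthogonal matrix it is the value of a decomposition, obtained by giving each column its best label. Consequently

$$
h(\theta)\le\operatorname{val}(H)+3\delta p\qquad\text{for all }\theta. \tag{11}
$$

Now take an optimal decomposition of type $r$. Let $A_*$ be orthogonal, with columns forming bases of its three subspaces. Give the columns in subspace $a$ the range $1+a/L$, and set $D=0$. This parameter $\theta_*$ has $U=I$ and

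$$
h(\theta_*)\ge\operatorname{val}_r(H)-3\delta p. \tag{12}
$$

*The likelihood.* In this step, implied constants are absolute. Since $\varphi_jd_k\ge L$, we have $0\preceq K_k\preceq\rho I$. Using $\Omega\pm C(d_k)=U^{-1}(I\pm K_k)U^{-1}$ and $(I\pm K_k)^{-1}=I\mp K_k+O(\rho^2)$, we find

$$
\begin{aligned}
\sum_\pm\log\det\{\Omega\pm C(d_k)\}&=-4\log\det U+O(\rho^2p),\\
\sum_\pm\operatorname{tr}\big[\{\Omega\pm C(d_k)\}^{-1}Z_k^\pm\big]&=2\|U\|_F^2-2\operatorname{tr}(K_kUG_kU)+O(\rho^2\|U\|_F^2).
\end{aligned}
$$

By (6) and (7), uniformly in $\theta$,

$$
\frac\ell n=\log\det U-\tfrac12\|U\|_F^2+\frac1{2s}\sum_k\operatorname{tr}(K_kUG_kU)+O\{\rho^2(p+\|U\|_F^2)\}.
$$

The polar factor of $U$ is $I$. With $e=\|U-I\|_F$,

$$
|\operatorname{tr}(K_kUG_kU)-\operatorname{tr}(K_kG_k)|\le\rho(\sqrt p\,e+e^2).
$$

By (8), the terms involving $e$ are absorbed at a cost of $O(\rho^2p)$. Thus $\ell/n\le-p/2+\eta h+O(\rho^2p)$ for all $\theta$. If $\|U-I\|\le\rho$, a Taylor expansion gives $\log\det U-\frac12\|U\|_F^2=-p/2+O(\rho^2p)$, and the matching lower bound follows.

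As $\rho^2/\eta=\rho^{1/4}$, we can fix $L$ so large that

$$
\ell(\theta)/n\le-p/2+\eta\{h(\theta)+\delta p\}\qquad\text{for all }\theta, \tag{13}
$$

$$
\ell(\theta)/n\ge-p/2+\eta\{h(\theta)-\delta p\}\qquad\text{if }\|U-I\|\le\rho. \tag{14}
$$

For a positive instance, (12) and (14) give $\sup\ell/n\ge-p/2+\eta(\nu-4\delta p)$. For a negative instance, (11) and (13) give $\sup\ell/n\le-p/2+\eta(\nu-16\delta p)$. The gap in $\sup\ell$ is $12\eta\delta np$. Since $\theta_*$ has $D=0$, both bounds also hold for the noise-free model. ∎

## F Proof of Proposition 5

Use the data of Appendix E for the interval $[3,30]$, rescaled to $[1,10]$. For a negative instance, (11) and (13) give

$$
h(\theta)\le\nu-17\delta p,\qquad\ell(\theta)/n\le-p/2+\eta(\nu-16\delta p)\qquad\text{for all }\theta. \tag{15}
$$

For a positive instance, let $\mathcal B$ be the set of parameters for which:

- every entry of $A$ is within $p^{-2}$ of the corresponding entry of $A_*$;
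- every range is within $1/p$ of its value in $\theta_*$;
- every $\tau_j$ is at most $1/p$;
- in the sparse model, the mask has no zeros.

The full mask has prior probability at least $p^{-p^2}$. The entries of $A_*$ lie in $[-1,1]$, and $\Pr(\tau_j\le1/p)=\exp(-p)$. Hence $\mathcal B$ has prior probability at least $\exp\{-O(p^2\log p)\}$.

On $\mathcal B$, the matrices $U$ and $K_k$ are within $O(1/p)$ in operator norm of their values at $\theta_*$. Thus $h$ differs from $h(\theta_*)$ by $O(1)$. For large $p$, (12) and (14) give

$$
\ell(\theta)/n\ge-p/2+\eta(\nu-5\delta p)\qquad(\theta\in\mathcal B). \tag{16}
$$

Take any positive rational $c\le\eta\delta$.

(a) Since $n=2sp^2$, we have $p^2\log p=o(np)$. By (16), the log marginal likelihood of a positive instance is at least $n\{-p/2+\eta(\nu-6\delta p)\}$ for large $p$, omitting the same known constant as in $\ell$. This exceeds the bound from (15) for a negative instance by $10\eta\delta np$.

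(b) By (13) and (16), a positive instance satisfies

$$
\Pr\{h(\theta)<\nu-7\delta p\mid Y\}\le\exp\{-\eta\delta np+O(p^2\log p)\}=o(1). \tag{17}
$$

We always have $h\ge-3\delta p$, and a positive instance has $\nu\le p$. Hence $E[h\mid Y]\ge\nu-8\delta p$ for large $p$. For a negative instance, $E[h\mid Y]\le\nu-17\delta p$.

By (10), $h$ is linear in $K_1,\dots,K_s$. Changing each of them by at most $c$ in operator norm changes $h$ by at most $cp/(4\eta)\le\delta p$. Approximations to the $s$ posterior means therefore decide the instance.

(c) Run the supposed sampler and compute $h(\theta')$ within $\delta p$, which takes polynomial time. Accept if the result exceeds $\nu-12\delta p$. By (15), a negative instance is never accepted. By (17) and the coupling, a positive instance has $h(\theta')\ge\nu-8\delta p$ with probability at least $1/2-o(1)$, and is then accepted. Repetition gives a one-sided randomized polynomial-time algorithm for $\mathrm{Gap}(3,c_1)$, so NP = RP. ∎
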